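# Estimation of additive frontier functions with many inputs: the minimax uniform rate and the limit of the oracle property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive frontier models are designed for production with many inputs. We determine their minimax uniform risk, up to constants, as a function of both the sample size $n$ and the number $d$ of inputs. The frontier is bounded away from zero and infinity, and equals an intercept plus the average of $d$ components of known Hölder smoothness $s$. The inputs are weakly dependent. The efficiency has a bounded conditional density, puts mass of order $u$ within distance $u$ of one, and has a law that depends on $O(\sqrt d)$ of the inputs. For $d\le n^{2/3}$ and $\ell=\log(en/d^{3/2})$, the risk is of order
$$\Big(\frac{d\ell}{n}\Big)^{s/(s+1)}+\Big(\frac{d^{3/2}}{n}\Big)^{s/(s+1)}\ell^{\,s/(2s+1)}.$$
It is attained by a spline estimator of any degree $p\ge1$ that obeys prescribed monotonicity and concavity constraints. The lower bound holds under these constraints when $s\ge1$ and $s\ge2$, respectively. Thus the risk tends to zero if and only if $d=o(n^{2/3})$. On average, the components can be estimated at the rate available when the other components are known if and only if $d=O\{(\log n)^{2s/(2s+1)}\}$.

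**Keywords:** additive model; growing dimension; minimax rate; nonparametric frontier; oracle property; shape constraints

**AMS Subject Classification:** 62G05; 62G08; 62G20

## 1. Introduction

The efficiency of a firm is measured against the largest output that its inputs could produce. If $\mathbf x$ is a vector of $d$ inputs, this largest output $\rho(\mathbf x)$ is the production frontier, and a firm with output $y$ has efficiency $y/\rho(\mathbf x)$. Economic theory often requires $\rho$ to be increasing and concave. An estimate of $\rho$ is used to assess all firms at once, so its uniform error is of particular interest.

In a deterministic frontier model, no observation lies above the frontier. When enough firms are nearly efficient, this permits faster estimation than in mean regression. For a single input, Jirak et al. (2014) obtained adaptive minimax rates, Drees et al. (2019) obtained uniform rates, and Daouia et al. (2016) developed shape constrained spline envelopes. Selk et al. (2021) treated any fixed $d$. When the error density jumps at the boundary and the frontier has smoothness $s$, their uniform rate is $(\log n/n)^{s/(s+d)}$, which deteriorates quickly with $d$.

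To avoid this deterioration, Wang, Xue and Yang (2020) imposed an additive structure on the multiplicative model of Martins-Filho and Yao (2007). They fit the conditional mean by constrained splines of degree $p\le3$ and then rescale it. Their main result, Theorem 3.4, concerns fixed $d$ and components that are strictly increasing or strictly concave. It gives a uniform error bound whose best order is $n^{-s/(2s+1)}$, with $s=p+1$. Fang et al. (2020) studied a robust version based on quantile regression.

These results do not say how many inputs an additive frontier can accommodate. In additive mean regression, a component can typically be estimated as well as if the others were known (Horowitz and Mammen 2004). This oracle property extends to many components (Wahl 2014; Gregory et al. 2021), and Ferrere et al. (2026) give minimax prediction rates for growing $d$. For errors with a sharp boundary, the closest work on dimension that we know is that of Yi and Neykov (2021), on linear regression with uniform noise.

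In this paper we find the minimax uniform risk of the additive frontier model for all $n$ and $d$, under the conditions summarized in the abstract and stated in Appendix A. There are three consequences.

1. The uniform error is $O\{(\log n/n)^{s/(s+1)}\}$ for fixed $d$. It remains $o(n^{-s/(2s+1)})$ for $d\le n^\gamma$ with any $\gamma<2s/(6s+3)$. Neither strict shape conditions nor an upper bound on the spline degree is needed.
2. The minimax risk tends to zero exactly when $d=o(n^{2/3})$.
3. The oracle property fails, for every estimator, once $d$ grows faster than $(\log n)^{2s/(2s+1)}$. This happens even for independent uniform inputs and a known uniform efficiency law.

The failure has a simple cause. The unresolved parts of the other components add up to a noise that blurs the boundary seen along any one input. Our lower bound shows that no procedure can remove this noise.

Our efficiency assumption differs from that of Wang, Xue and Yang (2020). We drop their constant conditional mean and variance. In exchange we require a bounded conditional density, and we impose their condition at full efficiency conditionally on the inputs. Our estimator is also different from theirs.

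Section 2 specifies the model. Section 3 presents the estimator and the main results. The assumptions and proofs are in the appendices.

## 2. Additive Frontier Model

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^d$ and
$$Y=\rho(\mathbf X)R,\qquad \rho(\mathbf x)=\rho_0+\frac1d\sum_{l=1}^d\rho_l(x_l),\qquad \int_0^1\rho_l=0. \tag{2.1}$$
The efficiency $R\in[0,1]$ is unobserved. The factor $1/d$ fixes the unit of output, so that $\rho$ stays of order one as $d$ grows. Multiplying $Y$ by $d$ gives the usual additive form, and the loss $\|\hat\rho-\rho\|_\infty$ is then equivalent to the largest relative error.

The components belong to a Hölder ball of smoothness $s>0$ and radius $L$. Each may be required to be nondecreasing, concave, both or neither. A constant $K\ge2$ controls the design, the efficiency and the size of $\rho$. Write
$$\tau=\min\{1,d^{3/2}/n\},\qquad \ell=\log(e/\tau),$$
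$$r=r_{n,d}=\tau^{s/(s+1)}\max\big\{(\ell/\sqrt d)^{s/(s+1)},\ \ell^{\,s/(2s+1)}\big\}. \tag{2.2}$$
For $d\le n^{2/3}$ this has the order displayed in the abstract. For larger $d$ it equals one. We also put
$$\sigma=\tau^{s/(s+1)}/\sqrt d,\qquad N=\lceil\tau^{-1/(s+1)}\rceil,\qquad q=\lceil s\rceil-1 .$$
Here $\sigma$ is the scale on which the boundary is blurred.

## 3. Methodology and Theory

### 3.1. Proposed Method

Let $\mathcal P_N$ be the space of functions that are polynomials of degree at most $q$ on each of the $N$ equal subintervals of $[0,1]$. Their coefficients are taken with respect to the powers of $Nx-j$ on the interval with left endpoint $j/N$. Take three disjoint subsamples $I_1,I_2,I_3$ of size $m=\lfloor n/3\rfloor$.

**Step 1.** Let $\mathcal G$ consist of the functions $g=\beta_0+d^{-1}\sum_l g_l(x_l)$, where $\beta_0\ge-L$ and each $g_l\in\mathcal P_N$ has all its coefficients in $[-L,L]$. The pilot $\tilde\rho$ minimizes
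$$\sum_{i\in I_2}\{Y_i-g(\mathbf X_i)\}_++\sigma\sum_{i\in I_1}g(\mathbf X_i) \tag{3.1}$$
over $\mathcal G$. Among minimizers, take the coefficient vector of least Euclidean norm. Then write $\tilde\rho=\tilde\rho_0+d^{-1}\sum_l\tilde\rho_l$ with $\int\tilde\rho_l=0$.

**Step 2.** For constants $A_0,A_1$, set
$$M=\lceil(A_1r)^{-1/s}\rceil,\qquad T=A_0\sigma+M^{-s}/d.$$
Put $\kappa=1/(16K^2)$, $\psi(u)=\min(u_+,T)$ and $\Gamma(u)=\int_0^u\{\psi(v)-\kappa T^2\}dv$. For each $l$, form the pseudo responses
$$Y_{i,-l}=Y_i-\tilde\rho_0-d^{-1}\sum_{k\ne l}\tilde\rho_k(X_{ik}),$$
and compute
$$\hat g_l\in\arg\min_{g\in\mathcal P_M}\sum_{i\in I_3}\Gamma\{Y_{i,-l}-g(X_{il})\},\qquad \check\rho_l=d\Big(\hat g_l-\int\hat g_l\Big). \tag{3.2}$$
If $\tau$ exceeds a constant $\tau_0$, skip Steps 1 and 2 and put $\check\rho_l=0$.

**Step 3.** Let $B_j$ be the B-splines of degree $p\ge1$ on $\lceil(p+1)r^{-1/\min(s,1)}\rceil$ equal subintervals, with Greville sites $x_j^*$. Choose $\beta_{lj}\in[-L,L]$ to minimize $\max_j|\beta_{lj}-\check\rho_l(x_j^*)|$, subject to the polygon through the points $(x_j^*,\beta_{lj})$ having the shape required of $\rho_l$. Set
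$$\hat\rho_l=\sum_j\beta_{lj}B_j,\qquad \hat\rho_0=\max_{i\le n}\Big\{Y_i-\frac1d\sum_l\hat\rho_l(X_{il})\Big\},\qquad \hat\rho=\hat\rho_0+\frac1d\sum_l\hat\rho_l .$$

Step 1 is a form of extremal quantile regression (Chernozhukov 2005). Step 2 uses an asymmetric bounded score, as do the M-quantiles of Breckling and Chambers (1988). The scheme of a pilot followed by one backfitting step is also used by Wang, Xue and Yang (2020). The important choice here is the width $T$, which matches the blur caused by the pilot.

### 3.2. Asymptotic Properties

Throughout, $c$ and $C$ denote positive constants depending only on $(s,L,K)$, and $\asymp$ denotes equality up to such constants.

**Theorem 3.1.** *There are $\tau_0,A_0,A_1$, depending only on $(s,L,K)$, for which the following holds. Under (A1)–(A3), for all $n,d,p\ge1$, each $\hat\rho_l$ has the required shape, and*
$$E\|\hat\rho-\rho\|_\infty+\frac1d\sum_{l=1}^dE\|\hat\rho_l-\rho_l\|_\infty\le Cr_{n,d}.$$

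The lower bounds need the shape constraints to be compatible with the smoothness:

**(S)** $s\ge1$ if some component is required to be nondecreasing, and $s\ge2$ if some component is required to be concave.

**Theorem 3.2.** *Assume (S). Let $\mathbf X$ be uniform on $[0,1]^d$, and let $R$ be uniform on $[0,1]$ and independent of $\mathbf X$. For all $n,d\ge1$,*
$$\inf_{\hat\rho}\sup_\rho E\|\hat\rho-\rho\|_\infty\ge cr_{n,d},$$
*where the infimum is over all estimators and the supremum is over the frontiers satisfying (A3). The same bound holds for the loss $d^{-1}\sum_l\|\hat\rho_l-\rho_l\|_\infty$.*

**Theorem 3.3.** *Assume (S). For either loss, the minimax risk over all models satisfying (A1)–(A3) is of order $r_{n,d}$. It tends to zero if and only if $d=o(n^{2/3})$.*

For the last result, an oracle estimator of $\rho_l$ is one that may use $\rho_0$ and all $\rho_k$ with $k\ne l$.

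**Theorem 3.4.** *Assume (S), let $d\le n^{2/3}$, and let $n$ be large. For each $l$, the minimax uniform risk of oracle estimators of $\rho_l$ under (A1)–(A3) is of order $(d\log n/n)^{s/(s+1)}$. The minimax risk for the loss $d^{-1}\sum_l\|\hat\rho_l-\rho_l\|_\infty$ is of this order if and only if*
$$d=O\{(\log n)^{2s/(2s+1)}\}.$$

### 3.3. Implementation

Steps 1 and 3 are linear programs, apart from the rule for ties, which is a quadratic program. Step 2 splits into $dM$ convex problems with $q+1$ variables each. The laws of $\mathbf X$ and $R$ need not be known, but the tuning uses $(s,L,K)$. We do not treat data-driven tuning or outliers, and we have not optimized the constants.

## References

Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. (2020), 'Proper learning, Helly number, and an optimal SVM bound', arXiv:2005.11818.

Breckling, J., and Chambers, R. (1988), 'M-quantiles', *Biometrika*, 75, 761–771.

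Chernozhukov, V. (2005), 'Extremal quantile regression', *The Annals of Statistics*, 33, 806–839.

Daouia, A., Noh, H., and Park, B. U. (2016), 'Data envelope fitting with constrained polynomial splines', *Journal of the Royal Statistical Society, Series B*, 78, 3–30.

de Boor, C. (2001), *A Practical Guide to Splines*, New York: Springer.

Diaconis, P., and Freedman, D. (1984), 'Asymptotics of graphical projection pursuit', *The Annals of Statistics*, 12, 793–815.

Drees, H., Neumeyer, N., and Selk, L. (2019), 'Estimation and hypotheses testing in boundary regression models', *Bernoulli*, 25, 424–463.

Fang, Y., Xue, L., Martins-Filho, C., and Yang, L. (2020), 'Robust estimation of additive boundaries with quantile regression and shape constraints', *Journal of Business & Economic Statistics*, doi:10.1080/07350015.2020.1847123.

Ferrere, B., Gamboa, F., and Loubes, J.-M. (2026), 'Minimax additive regression under unknown dependent designs', arXiv:2609.39212.

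Glaeser, G. (1963), 'Racine carrée d'une fonction différentiable', *Annales de l'Institut Fourier*, 13, 203–210.

Gregory, K., Mammen, E., and Wahl, M. (2021), 'Statistical inference in sparse high-dimensional additive models', *The Annals of Statistics*, 49, 1514–1536.

Horowitz, J. L., and Mammen, E. (2004), 'Nonparametric estimation of an additive model with a link function', *The Annals of Statistics*, 32, 2412–2443.

Jirak, M., Meister, A., and Reiß, M. (2014), 'Adaptive function estimation in nonparametric regression with one-sided errors', *The Annals of Statistics*, 42, 1970–2002.

Martins-Filho, C., and Yao, F. (2007), 'Nonparametric frontier estimation via local linear regression', *Journal of Econometrics*, 141, 283–319.

Selk, L., Tillier, C., and Marigliano, O. (2021), 'Multivariate boundary regression models', arXiv:2004.09881.

Wahl, M. (2014), 'A theory of nonparametric regression in the presence of complex nuisance components', arXiv:1403.1088.

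Wang, L., Xue, L., and Yang, L. (2020), 'Estimation of additive frontier functions with shape constraints', *Journal of Nonparametric Statistics*, 32.

Yi, Y., and Neykov, M. (2021), 'Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise', arXiv:2108.07630.

## Appendix A. Assumptions

**(A1)** The inputs satisfy the following three conditions.

- (a) Each $X_l$ has a density with values in $[1/K,K]$. For $k\ne l$, the conditional density of $X_k$ given $X_l$ is at most $K$.
- (b) The inputs can be divided into at most $K$ classes such that, given all inputs outside a class, those inside it are independent with conditional densities at least $1/K$.
- (c) There is a nonnegative matrix $(\gamma_{lk})$, with row and column sums at most $K$, that has the following property. For every $l$ and $x$, the vector $\mathbf X$ can be coupled with a vector $\mathbf X'$ having the law of $\mathbf X$ given $X_l=x$, so that for all $k$,
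$$P(X_k\ne X_k'\mid\mathbf X)\le\gamma_{lk},\qquad P(X_k\ne X_k'\mid\mathbf X')\le\gamma_{lk}.$$

**(A2)** Given $\mathbf X$, the efficiency has a density bounded by $K$, and $P(R\ge1-u\mid\mathbf X)\ge u/K$ for $0\le u\le1$. Its conditional law depends only on $(X_k)_{k\in\mathcal A}$, for an unknown set $\mathcal A$ with $|\mathcal A|\le K\sqrt d$.

**(A3)** We have $1/K\le\rho\le K$. Each $\rho_l$ has its required shape, satisfies $\|\rho_l^{(j)}\|_\infty\le L$ for $0\le j\le q$, and satisfies $|\rho_l^{(q)}(x)-\rho_l^{(q)}(y)|\le L|x-y|^{s-q}$.

Assumption (A1) holds, with $K$ independent of $d$, in the following two cases.

*Independent groups.* Suppose the inputs form independent groups of bounded size, each with a joint density between $c_1>0$ and $c_2$. For (b), place at most one member of each group in each class. For (c), redraw the group containing $l$. For fixed $d$, taking a single group covers the design assumption of Wang, Xue and Yang (2020).

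*Markov chains.* Suppose $X_1,\dots,X_d$ is a Markov chain with initial and transition densities in $[c_1,c_2]$. The forward and backward transition densities then lie between $c'=c_1^2/c_2$ and $c''=c_2^2/c_1$, which gives (a). The odd and even indices give (b). For (c), run two chains outward from $l$. At each step give them a common uniform value with probability $c'$, use the residual kernels otherwise, and keep the chains together once they meet. Given either path, the common moves are independent and have probabilities at least $c'/c''$. Hence $\gamma_{lk}=(1-c'/c'')^{|k-l|}$ works.

For fixed $d$ and $K\ge\sqrt d$, the restriction on $\mathcal A$ is void. If $R$ is independent of $\mathbf X$ and has a bounded density, then (A2) holds for some $K$ whenever its distribution function has a positive left derivative at one.

## Appendix B. Lemmas and Proofs

The norm $\|\cdot\|_1$ refers to Lebesgue measure, and $E_X$ integrates over a new copy of $\mathbf X$. Put $U=1-R$. By (A2) and (A3),
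$$\rho(\mathbf X)U\text{ has conditional density at most }K^2,\qquad P\{\rho(\mathbf X)U\le u\mid\mathbf X\}\ge u/K^2\quad(0\le u\le1). \tag{B1}$$
For $\tau<1$, the definitions give
$$dN/2\le n\sigma\le dN,\qquad 2^{-s}\sigma\le N^{-s}/\sqrt d\le\sigma,\qquad \sqrt d\,\sigma\le r. \tag{B2}$$
They also give
$$n\,r^{1/s}\,\frac rd\,\min\Big\{1,\frac r{d\sigma}\Big\}=\ell. \tag{B3}$$
Indeed, with $z=r\tau^{-s/(s+1)}$, the left side of (B3) is $\min\{\sqrt d\,z^{(s+1)/s},z^{(2s+1)/s}\}$.

**Lemma B.1.** *Assume (A1), and let $v(\mathbf x)=v_0+\sum_kv_k(x_k)$ be bounded, with $\int v_k=0$. Then:*

*(i) $\sum_k\|v_k\|_1^2\le C(E_X|v|)^2$;*

*(ii) under the coupling in (A1c), $E|v_k(X_k)-v_k(X_k')|\le2K\gamma_{lk}\|v_k\|_1$ for $k\ne l$;*

*(iii) $\operatorname{var}v(\mathbf X)\le2Kd\max_k\|v_k\|_\infty^2$.*

**Proof.** Redraw the inputs of one class from their conditional law, and let $D_k$ be the resulting change in $v_k(X_k)$. Given the other inputs, the $D_k$ are independent and symmetric. Khintchine's and Jensen's inequalities, with sums over the class, give
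$$2E_X|v|\ge E\Big|\sum D_k\Big|\ge cE\Big(\sum D_k^2\Big)^{1/2}\ge c\Big\{\sum(E|D_k|)^2\Big\}^{1/2}.$$
Moreover, $E|D_k|\ge K^{-2}\iint|v_k(x)-v_k(y)|\,dx\,dy\ge K^{-2}\|v_k\|_1$. Squaring and summing over the classes proves (i).

For (ii), bound the difference by $\{|v_k(X_k)|+|v_k(X_k')|\}1\{X_k\ne X_k'\}$ and use (A1a) and (A1c). For (iii), the coupling gives $|\operatorname{cov}\{v_l(X_l),v_k(X_k)\}|\le2\gamma_{lk}\|v_l\|_\infty\|v_k\|_\infty$ for all $l,k$. ∎

**Lemma B.2.** *Assume (A1)–(A3), and let $\tau$ be sufficiently small. With probability at least $1-CN^{-s}$, we have $E_X|\tilde\rho-\rho|\le C\sigma$.*

**Proof.** *Approximation.* Replace each $\rho_l$ by its piecewise Taylor polynomial in $\mathcal P_N$, whose error is at most $LN^{-s}$. Adjust the intercept so that the resulting function $g^*$ satisfies $E_X(g^*-\rho)=0$. Then $g^*\in\mathcal G$, and Lemma B.1(iii) and (B2) give
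$$\|g^*-\rho\|_\infty\le2LN^{-s},\qquad E_X(g^*-\rho)^2\le C\sigma^2 .$$
By (B1), the variable $\{Y-g^*(\mathbf X)\}_+$ has mean at most $C\sigma^2$. It is bounded by $2L\sqrt d\,\sigma$. Bernstein's inequality therefore shows that, with probability at least $1-e^{-cN}$,
$$\sum_{i\in I_2}\{Y_i-g^*(\mathbf X_i)\}_+\le Cm\sigma^2. \tag{B4}$$

*The negative part of the error.* We use the block argument of Bousquet et al. (2020). Increasing the intercept cannot decrease (3.1), so at most $\sigma m$ observations of $I_2$ lie strictly above $\tilde\rho$. The outputs have a joint conditional density. Hence, almost surely, at most $1+(q+1)dN$ observations lie on $\tilde\rho$. The set $S_0$ of observations of $I_2$ on or above $\tilde\rho$ thus has size at most
$$k=\lceil\sigma m\rceil+1+(q+1)dN\asymp n\sigma .$$

For small $\tau$ we have $12k\le m$. Divide $I_2$ into $2k$ fixed blocks, each of size at least $m/(4k)$. For a union $S$ of $k$ blocks, let $g_S$ be the solution of (3.1) with $S$ in place of $I_2$.

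Some such $S$ contains $S_0$. For this $S$, the two objectives agree near the coefficient vector of $\tilde\rho$. By convexity, that vector minimizes the new objective. It also has least norm among the new minimizers, since the two convex solution sets agree near it. Thus $g_S=\tilde\rho$, and no observation of $I_2\setminus S$ lies above $g_S$.

Let $V(g)=P\{Y>g(\mathbf X)\}$ for a new observation. For fixed $S$, the function $g_S$ is independent of the observations in $I_2\setminus S$, of which there are at least $m/4$. Therefore
$$P\{V(\tilde\rho)>12k/m\}\le4^ke^{-3k}\le e^{-N}.$$
Functions in $\mathcal G$ are bounded below by $-C$, so (B1) gives $V(g)\ge cE_X(\rho-g)_+$. With probability at least $1-e^{-N}$, we obtain
$$E_X(\rho-\tilde\rho)_+\le C\sigma. \tag{B5}$$

*The positive part.* Let $\Lambda$ denote averaging over $I_1$. Consider the $(q+1)dN$ local monomials $\phi$, one set for each input. Each takes values in $[0,1]$ and has mean at most $K/N$. For a small constant $\epsilon$, Bernstein's inequality gives
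$$\max_\phi|(\Lambda-E_X)\phi|\le\epsilon/(N\sqrt d)$$
outside an event of probability at most $CdN\exp(-c\sqrt d\,N^s)\le CN^{-s}$.

Write $v=\tilde\rho-g^*=v_0+\sum_kv_k$ with centered $v_k\in\mathcal P_N$. The absolute coefficients of $v_k$ sum to at most $CN\|v_k\|_1$. By Lemma B.1(i), a suitable $\epsilon$ gives $|(\Lambda-E_X)v|\le E_X|v|/2$.

Comparing (3.1) at $\tilde\rho$ and $g^*$ and using (B4) gives $\Lambda v\le C\sigma$. By (B5), $E_X(-v)_+\le C\sigma$. Hence
$$E_X|v|=E_Xv+2E_X(-v)_+\le C\sigma+E_X|v|/2 .$$
Together with $E_X|g^*-\rho|\le C\sigma$, this proves the lemma. ∎

In the next lemma, $\tilde\rho$ is any fixed bounded additive function with centered components. Write
$$\tilde\rho-\rho=\Delta=\Delta_0+\sum_k\Delta_k,\qquad \Delta_k=(\tilde\rho_k-\rho_k)/d\quad(k\ge1),\qquad \Delta_{-l}=\Delta-\Delta_l,\qquad \delta=E_X|\Delta| .$$

**Lemma B.3.** *Assume (A1)–(A3). There is $\epsilon_0>0$, depending only on $(s,L,K)$, with the following property. Let $M$ and $T$ satisfy $t:=M^{-s}/d\le T\le1$ and $\delta\le\epsilon_0T$. Put*
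$$b_l=\sum_k\gamma_{lk}\|\Delta_k\|_1+\frac Td+T\sum_{k\in\mathcal A}\gamma_{lk}.$$
*Then $b_l\le CT$, and the estimator (3.2) satisfies*
$$P\{\|\check\rho_l-\rho_l\|_\infty>Cd(t+b_l)\}\le CM\exp\{-c\,mt^2/(MT)\}.$$

**Proof.** The bound on $b_l$ follows from Lemma B.1(i) and the row sums of $(\gamma_{lk})$. The pseudo response equals $\rho_l(X_l)/d-\xi$, where $\xi=\rho(\mathbf X)U+\Delta_{-l}(\mathbf X)$.

*The population score.* By Lemma B.1, both $E|\Delta_{-l}(\mathbf X)|$ and $E\{|\Delta_{-l}(\mathbf X)|\mid X_l=x\}$ are at most $\delta':=C\delta$. Choose $\epsilon_0$ so that $\delta'\le T/(64K^6)$.

Let $F_x$ be the distribution function of $\xi$ given $X_l=x$. By (B1), it is $K^2$-Lipschitz, and
$$F_x(u)\le K^2(u_++\delta')\quad(u\in\mathbb R),\qquad F_x(u)\ge K^{-2}(u-\delta')\quad(0\le u\le1). \tag{B6}$$
Define
$$\Psi_x(a)=E\{\psi(a-\xi)\mid X_l=x\}=\int_{a-T}^aF_x(u)\,du .$$
Then $0\le\Psi_x'\le K^2T$. For $0\le a\le T$, (B6) gives
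$$K^{-2}(a^2/2-\delta'T)\le\Psi_x(a)\le K^2(a^2/2+\delta'T),\qquad \Psi_x'(a)\ge K^{-2}a-2K^2\delta' .$$
It follows that $\Psi_x(a)=\kappa T^2$ has a root $a(x)\in[T/(4K^2),T/2]$, and that $\Psi_x'\ge T/(16K^4)$ on $[T/(8K^2),T]$. Thus, for all real $z$,
$$cT\min(|z|,T)\le\operatorname{sgn}(z)\{\Psi_x(a(x)+z)-\kappa T^2\}\le K^2T|z|. \tag{B7}$$

*The root is nearly constant in $x$.* Put $G(\mathbf x,z)=E\{\psi(z-\rho(\mathbf x)U)\mid\mathbf X=\mathbf x\}$. By (B1), $G$ is $K^2T$-Lipschitz in $z$, and $0\le G(\mathbf x,z)\le K^2T|z|$.

For a fixed conditional law of $U$ and $w\in[1/K,K]$,
$$\Big|\frac{\partial}{\partial w}E\psi(z-wU)\Big|=E\big[U1\{0<z-wU<T\}\big]\le K^3T|z| .$$
Changing one input changes $\rho$ by at most $2L/d$, and only the inputs in $\mathcal A$ affect the law of $U$. Hence
$$|G(\mathbf x,z)-G(\mathbf x',z)|\le CT|z|\sum_k\big(d^{-1}+1\{k\in\mathcal A\}\big)1\{x_k\ne x_k'\}. \tag{B8}$$

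Under the coupling in (A1c), $\Psi_x(a)=EG\{\mathbf X',a-\Delta_{-l}(\mathbf X')\}$. First replace $\mathbf X'$ by $\mathbf X$ in the second argument, using Lemma B.1(ii). Then replace it in the first argument, using (B8) and conditioning on $\mathbf X$. For $0\le a\le T$ this yields
$$\big|\Psi_x(a)-EG\{\mathbf X,a-\Delta_{-l}(\mathbf X)\}\big|\le CTb_l .$$
The expectation on the left does not depend on $x$. Since all roots lie in $[0,T]$, (B7) implies $|a(x)-a(0)|\le Cb_l$.

*The fit on one interval.* Let $I$ be one of the $M$ intervals and put $h=1/M$. Let $P^*$ be the Taylor polynomial of $\rho_l/d$ on $I$, minus $a(0)$. For $X_{il}\in I$, the residual is
$$W_i=Y_{i,-l}-P^*(X_{il})=a(X_{il})+e(X_{il})-\xi_i,$$
where $|e|\le\bar b:=C(t+b_l)$. We may assume $t\le\bar b\le CT$.

For a polynomial $Q$ of degree at most $q$, put $Q_i=Q(X_{il})$ and
$$S(Q)=\sum_{i\in I_3:\,X_{il}\in I}Q_i\{\psi(W_i+Q_i)-\kappa T^2\}.$$
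This is the derivative at $\lambda=1$ of the convex objective along $P^*-\lambda Q$. If $S(Q)>0$ whenever $\sup_I|Q|=u$, then every minimizer is within $u$ of $P^*$ on $I$.

Take $u=C_1\bar b$ with $C_1\ge4$, and let $\sup_I|Q|=u$. By (B7), the function
$$Q(x)\{\Psi_x(a(x)+e(x)+Q(x))-\kappa T^2\}$$
is at least $-2K^2T\bar b^2$ everywhere on $I$. It is at least $cTu\bar b$ where $|Q|\ge u/2$, with $c$ independent of $C_1$. By Markov's inequality for the derivative of a polynomial, the latter set has length at least $ch$. We can therefore fix $C_1$ so large that
$$ES(Q)\ge c_*mhTu^2 \tag{B9}$$
for a constant $c_*>0$. Note that $t\le u\le CT$.

Write $S=S_0+S_1$, where $S_0(Q)=\sum Q_i\{\psi(W_i)-\kappa T^2\}$ is linear in $Q$. Put $\chi_i=1\{X_{il}\in I,\ W_i>-u\}$. By (B6), $E\chi_i\le ChT$. The summands of $S_1$ are bounded by $u^2\chi_i$. For polynomials bounded by $u$ on $I$,
$$|S_1(Q)-S_1(Q')|\le2u\sup_I|Q-Q'|\sum_i\chi_i. \tag{B10}$$

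Fix a small constant $\epsilon$ and an $\epsilon u$-net of the polynomials with $\sup_I|Q|=u$. The net has bounded cardinality. Bernstein's inequality gives the following bounds.

- Outside probability $Ce^{-cmhT}$, we have $\sum\chi_i\le CmhT$, and $|S_1-ES_1|\le\epsilon mhTu^2$ on the net.
- For each local monomial $\phi$, the summands of $S_0(\phi)$ are bounded by $T$ and have variance at most $ChT^3$. So $|S_0(\phi)-ES_0(\phi)|\le\epsilon mhTu$ outside probability $2e^{-cmhu^2/T}$.

By (B10) and linearity, $|S(Q)-ES(Q)|\le C\epsilon mhTu^2$ for all $Q$ with $\sup_I|Q|=u$. For small $\epsilon$, (B9) then gives $S(Q)>0$. The exceptional probability is at most $Ce^{-cmht^2/T}$.

A union bound over the intervals gives $\|\hat g_l-\rho_l/d+a(0)\|_\infty\le C(t+b_l)$ with the stated probability. Centering removes $a(0)$. ∎

We now turn to the lower bound. The next lemma shows that a blurred boundary carries only quadratic information about a small shift.

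**Lemma B.4.** *Let $0\le v\le t\le1$ with $t>0$, and suppose that $W$ and $W-v$ take values in $[1/2,2]$. Let $p_v$ be the density of $(W-v)R$, where $R$ is uniform on $[0,1]$ and independent of $W$. Put*
$$B=\int_{|\zeta|\le1/t}|\zeta|\,|Ee^{i\zeta W}|\,d\zeta .$$
*Then, with an absolute constant $C$,*
$$\chi^2(p_v\,\|\,p_0)\le C\min\{t,\ t^2(1+\sqrt B)\}.$$

**Proof.** Let $S(y)=P(W\ge y)$ and $D(y)=S(y)-S(y+t)$. For $y\ge0$, we have $p_0\ge S/2$ and $|p_v-p_0|\le4tS+2D$. Hence
$$\chi^2(p_v\,\|\,p_0)\le Ct^2+C\int D^2/S .$$
Also $\int D^2/S\le\int D=t$. It remains to prove $\int D^2/S\le Ct\eta$, where $\eta=t\sqrt B$. We may assume $\eta<1$.

Let $H$ be independent of $W$, with density proportional to $\{\sin(u/4)/u\}^4$. Its characteristic function is supported in $[-1,1]$, its density is bounded below on $[-1,1]$, and $E|H|<\infty$. Let $f$ and $S^*$ be the density and survival function of $W+tH$. Fourier inversion gives $|f'|\le B$. As in Glaeser's (1963) inequality,
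$$S^*(y)\ge\int_0^{f(y)/B}\{f(y)-Bu\}\,du=\frac{f(y)^2}{2B}.$$
Since $f\ge cD/t$, we obtain $D^2\le C\eta^2S^*$. In particular $\sup D\le C\eta$, and so
$$S^*(y)=ES(y-tH)\le S(y)+E\lceil|H|\rceil\sup D\le S(y)+C\eta .$$

Where $S>\eta$, we therefore have $D\le C\eta\sqrt S$, and
$$D(y)^2/S(y)\le C\eta\big\{\sqrt{S(y)}-\sqrt{S(y+t)}\big\}.$$
The right side integrates over the line to $C\eta t$. The set $\{S\le\eta\}$ is a half-line with left endpoint $y_0$, say. Its contribution is at most $\int_{y_0}^\infty D=\int_{y_0}^{y_0+t}S\le t\eta$. ∎

**A finite family of frontiers.** Assume the setting of Theorem 3.2, with $\tau$ small enough that $r\le1$. Choose smooth functions $\varphi$ and $\omega$ with compact support in $(0,1)$. We require that $\varphi\ge0$ and $\max\varphi=1$, and that $\omega$ is nonzero, antisymmetric about $1/2$ and bounded in absolute value by $1/2$.

Let $f_0(x)=c_0(x-x^2/4)$ if $s\ge1$, and $f_0=0$ otherwise. For a small constant $c_1$, put
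$$M=\lceil r^{-1/s}\rceil\le N,\qquad t=c_1M^{-s}/d,\qquad a=c_1N^{-s}/d\le t,\qquad \sigma_0=a\sqrt d .$$
Let $d_1=\lceil d/2\rceil$. For $J\in\{0,\dots,M-1\}^{d_1}$ and signs $\theta_{kj}=\pm1$, define
$$\rho_{J,\theta}(\mathbf x)=1+\frac1d\sum_{l=1}^df_0(x_l)-t\sum_{l\le d_1}\varphi(Mx_l-J_l)+g_\theta(\mathbf x),$$
$$g_\theta(\mathbf x)=a\sum_{k>d_1}\sum_{j=0}^{N-1}\theta_{kj}\,\omega(Nx_k-j).$$

Move the means of the components into the intercept. Take $c_0$ small, and then $c_1$ small. All these frontiers then lie in $[1/2,2]$ and satisfy the Hölder bounds. The first derivatives of the perturbations of the components are $O(c_1)$ when $s\ge1$, and their second derivatives are $O(c_1)$ when $s\ge2$. Under (S), the frontiers therefore satisfy (A3). Constants below do not depend on $c_1$.

Give $(J,\theta)$ the uniform prior. Fix $l\le d_1$, and condition throughout on $J_{-l}$. Let $Z_i$ be $\mathbf X_i$ without its $l$th coordinate. Put
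$$V_i=t\varphi(MX_{il}-J_l),\qquad \nu_i=f_0(X_{il})/d .$$
Then
$$\rho_{J,\theta}(\mathbf X_i)=w_i+\nu_i,\qquad w_i=\bar w(Z_i)+g_\theta(Z_i)-V_i,$$
for a known function $\bar w$. The quantities $\bar w$, $\bar w-V_i$, $\bar w+g_\theta$ and $w_i$ all lie in $[1/2,2]$.

Let $Y_i^0$ be conditionally independent and uniform on $[0,w_i]$, and put $\mathcal H=(Z_i,V_i,Y_i^0)_{i<n}$. The law of $V_i$ given $J_l$ does not depend on $J_l$. Hence the $V_i$ are i.i.d. and independent of $\theta$ and the $Z_i$.

**Lemma B.5.** *Let $d\ge2$ and let $c_1$ be sufficiently small. Let $B$ be the quantity in Lemma B.4 for the conditional law of $W=\bar w(Z_n)+g_\theta(Z_n)$ given $(\mathcal H,Z_n)$. Then $EB\le C/\sigma_0^2$.*

**Proof.** There are $D=(d-d_1)N\ge dN/3$ signs. Let $\theta'$ be a further draw from their posterior given $\mathcal H$. Let $\mathcal E$ be the event that $\theta$ and $\theta'$ differ in fewer than $D/4$ places. We first show that $\mathcal E$ is unlikely.

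Let $\mathbb Q$ be the law of $\mathcal H$ under which $(Z_i,V_i)$ keep their distribution and, given these, the $Y_i^0$ are independent with densities
$$p^*(y)=(w^*+\sigma_0)^{-1}\exp\{-(y-w^*)_+/\sigma_0\},\qquad y\ge0,\quad w^*=\bar w(Z_i)-V_i .$$
Write $g=g_\theta(Z_i)$ and $w=w^*+g$. For the uniform density $p$ on $[0,w]$,
$$\int\frac{p^2}{p^*}\le\frac{w^*+\sigma_0}{w}\cdot\frac{w+\sigma_0e^{|g|/\sigma_0}}{w}\le\big(1+2\sigma_0e^{|g|/\sigma_0}\big)^2\le1+8\sigma_0e^{2|g|/\sigma_0}.$$
For fixed $\theta$, the variable $g$ is a sum of at most $d$ independent centered terms bounded by $a/2$. Hoeffding's lemma gives $Ee^{2|g|/\sigma_0}\le4$. The likelihood ratio of $\mathcal H$ with respect to $\mathbb Q$ thus has second moment at most $e^{32n\sigma_0}$.

If $\mathcal H$ is drawn from $\mathbb Q$, then $\theta'$ is independent of the uniform vector $\theta$, and $\mathcal E$ has probability at most $e^{-D/8}$. By (B2), $n\sigma_0\le c_1dN\le3c_1D$. For small $c_1$, the Cauchy–Schwarz inequality gives
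$$P(\mathcal E)\le e^{16n\sigma_0-D/16}\le e^{-D/32}\le e^{-d/96}. \tag{B11}$$

We next compute a second moment using the two draws, as in Diaconis and Freedman (1984). Let $\pi_k$ be the fraction of indices $j$ for which $\theta_{kj}\ne\theta'_{kj}$. The vector $Z_n$ is uniform and independent of $(\mathcal H,\theta,\theta')$, and $\omega$ is antisymmetric. Therefore
$$E\big|E(e^{i\zeta W}\mid\mathcal H,Z_n)\big|^2=E\prod_{k>d_1}\Big[1-\pi_k\int_0^1\{1-\cos(2a\zeta\omega(u))\}\,du\Big].$$
For $|\zeta|\le1/t\le1/a$, each factor lies between $0$ and $\exp(-c\pi_ka^2\zeta^2)$. Outside $\mathcal E$ we have $\sum_k\pi_k\ge d/12$. By (B11), the last display is at most $e^{-c\sigma_0^2\zeta^2}+e^{-d/96}$.

Taking square roots and integrating gives $EB\le C\sigma_0^{-2}+t^{-2}e^{-d/192}$. Since $t^{-2}\le d/\sigma_0^2$, the lemma follows. ∎

**Lemma B.6.** *For sufficiently small $c_1$, the mutual information between $J_l$ and the sample, given $J_{-l}$, is at most $Cc_1\ell$.*

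**Proof.** In this proof bold letters collect all $n$ observations, and $I(\cdot\,;\cdot)$ denotes mutual information.

*Removing the term $\nu_i$.* Given $(J,\theta,\mathbf X)$, let $\varepsilon_i$ be independent Bernoulli variables with means $\nu_i/(w_i+\nu_i)$, independent of $\mathbf Y^0$. If $\varepsilon_i=0$, put $Y_i=\nu_i+Y_i^0$. Otherwise draw $Y_i$ uniformly on $[0,\nu_i]$. Then $Y_i$ is uniform on $[0,w_i+\nu_i]$, as in the model. Data processing and the chain rule give
$$I(J_l;\mathbf X,\mathbf Y)\le I(J_l;\mathbf Y^0\mid\mathbf X)+I(J_l,\theta;\boldsymbol\varepsilon\mid\mathbf X). \tag{B12}$$

The last term vanishes if $s<1$. Otherwise, compare the law of $\varepsilon_i$ with the Bernoulli law of mean $\nu_i/\{\bar w(Z_i)+\nu_i\}$. Their $\chi^2$ divergence is at most $C\nu_i\{w_i-\bar w(Z_i)\}^2$. Consequently,
$$I(J_l,\theta;\boldsymbol\varepsilon\mid\mathbf X)\le C\frac nd\Big(\sigma_0^2+\frac{t^2}M\Big)\le Cc_1^2+C\frac{nt^2}M, \tag{B13}$$
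because $n\sigma_0^2/d\le c_1^2N^{1-s}\le c_1^2$.

*Reduction to one observation.* Given $\mathbf Z$, the vector $\mathbf Y^0$ depends on $J_l$ and the $l$th inputs only through $\mathbf V$. Thus
$$I(J_l;\mathbf Y^0\mid\mathbf X)\le I\{J_l,(X_{il})_{i\le n};\mathbf Y^0\mid\mathbf Z\}=I(\mathbf V;\mathbf Y^0\mid\mathbf Z).$$
The $V_i$ are independent, and $V_i$ is independent of $(\mathbf Z,\mathbf V_{-i},\mathbf Y^0_{-i})$. The chain rule and symmetry give
$$I(\mathbf V;\mathbf Y^0\mid\mathbf Z)\le\sum_iI(V_i;\mathbf Y^0,\mathbf Z,\mathbf V_{-i})=nI(V_n;Y_n^0\mid\mathcal H,Z_n).$$

Given $(\mathcal H,Z_n)$ and $V_n=v$, the variable $Y_n^0$ has the density $p_v$ of Lemma B.4, with $W$ as in Lemma B.5. The last mutual information is at most $E\chi^2(p_{V_n}\|\,p_0)$, and $P(V_n\ne0)\le1/M$. Lemmas B.4 and B.5 yield
$$I(J_l;\mathbf Y^0\mid\mathbf X)\le C\frac{nt}M\min\{1,t/\sigma_0\}. \tag{B14}$$
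For $d=1$ we have $t\ge\sigma_0$, so the first bound of Lemma B.4 already gives (B14).

Finally, $nt^2/M\le(nt/M)\min\{1,t/\sigma_0\}$. By (B2) and (B3), the latter quantity is at most $2^sc_1\ell$. Combining (B12)–(B14) proves the lemma. ∎

**Proof of Theorem 3.1.** The B-splines are nonnegative and sum to one. A spline is nondecreasing, or concave, whenever its control polygon is. The site $x_j^*$ lies in the support of $B_j$, which spans at most $p+1$ subintervals. See de Boor (2001, Chapters IX–XI) for these facts.

Thus $\hat\rho_l$ has the required shape. The coefficients $\rho_l(x_j^*)$ are feasible in Step 3, so
$$\|\hat\rho_l-\rho_l\|_\infty\le\min\{2L,\ 2\|\check\rho_l-\rho_l\|_\infty+Lr\}. \tag{B15}$$
The definition of $\hat\rho_0$ gives
$$|\hat\rho_0-\rho_0|\le\frac1d\sum_l\|\hat\rho_l-\rho_l\|_\infty+K\min_{i\le n}(1-R_i).$$
By (A2), $E\min_i(1-R_i)\le K/n\le Kr$. It therefore suffices to bound the average error of the components. If $\tau>\tau_0$, then $r\ge c$ and (B15) does so.

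Let $\tau\le\tau_0$. Choose $A_0$ so that the bound in Lemma B.2 is at most $\epsilon_0A_0\sigma$. Take $A_1\ge2^s$, to be fixed shortly. Then take $\tau_0$ small enough that Lemma B.2 applies, $A_1r\le1$, $T\le1$ and $m\ge n/4$.

With $t=M^{-s}/d$, we have $r/d\le t\le A_1r/d$ and $M^{-1}\ge(A_1r)^{1/s}/2$. By (B3),
$$\frac{mt^2}{MT}\ge\frac{A_1^{1/s}}{8(A_0+1)}\,\ell .$$
The constants in Lemma B.3 do not depend on $A_1$, and $M\le N$. We can thus fix $A_1$ so that the exceptional probability in that lemma is at most $CNe^{-\ell}\le Cr$.

Condition on a pilot satisfying the conclusion of Lemma B.2, which fails with probability at most $CN^{-s}\le Cr$. The pilot is independent of $I_3$, so Lemma B.3 applies. The column sums of $(\gamma_{lk})$, Lemma B.1(i) and (B2) give
$$\sum_l(t+b_l)\le dt+K\sum_k\|\Delta_k\|_1+T+KT|\mathcal A|\le dt+C\sqrt d\,T\le Cr .$$
Use Lemma B.3 and (B15) for each $l$, with the bound $2L$ on the exceptional events. Averaging over $l$ completes the proof. ∎

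**Proof of Theorem 3.2.** First let $\tau$ be at most a sufficiently small constant $\tau_1$, so that $\log M\ge\ell/\{2(s+1)\}$. By Fano's inequality and Lemma B.6, every estimator $\hat J_l$ with $l\le d_1$ satisfies
$$P(\hat J_l\ne J_l)\ge1-\frac{Cc_1\ell+\log2}{\log M}\ge\frac12,$$
provided $c_1$ and $\tau_1$ are small.

Given $\hat\rho$, let $(\hat J,\hat\theta)$ index a nearest member of the finite family in the uniform norm. The oscillation of an additive function is the sum of the oscillations of its terms. Each $l$ with $\hat J_l\ne J_l$ contributes $2t$ to the oscillation of $\rho_{\hat J,\hat\theta}-\rho_{J,\theta}$. Hence
$$\|\hat\rho-\rho_{J,\theta}\|_\infty\ge\tfrac12\|\rho_{\hat J,\hat\theta}-\rho_{J,\theta}\|_\infty\ge\tfrac t2\,\#\{l:\hat J_l\ne J_l\}.$$
The Bayes risk is therefore at least $dt/8\ge cr$.

For the second loss, choose each $\hat J_l$ from the nearest candidate for $\rho_l$. Distinct candidates are at distance $dt$, so the same bound follows.

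If $\tau>\tau_1$, note that the minimax risk is nonincreasing in $n$. Apply the result just proved with sample size $n'=\lceil d^{3/2}/\tau_1\rceil\ge n$. Then $r_{n',d}\ge c$, while $r_{n,d}\le C$. ∎

**Proof of Theorem 3.3.** The uniform laws in Theorem 3.2 satisfy (A1) and (A2), so Theorems 3.1 and 3.2 give the order of the risk. Since $\tau^{s/(s+1)}\le r\le\tau^{s/(s+1)}\ell$, the risk tends to zero exactly when $\tau$ does. ∎

**Proof of Theorem 3.4.** Put $r^o=(d\log n/n)^{s/(s+1)}$.

For the upper bound, apply Lemma B.3 with $\tilde\rho=\rho$, $M=\lceil(A_1r^o)^{-1/s}\rceil$ and $T=t=M^{-s}/d$. The pseudo responses use only what the oracle knows. For large $n$ we have $M\le n$ and $mt/M\ge cA_1^{(s+1)/s}\log n$. For a large constant $A_1$, the error is thus at most $Cr^o$ outside probability $C/n$. Truncating the estimator to $[-L,L]$ gives risk at most $Cr^o$.

For the lower bound, relabel the inputs so that $l\le d_1$. Use the finite family with $a=0$, $M=\lceil(r^o)^{-1/s}\rceil$ and $t=c_1M^{-s}/d$, varying only $J_l$. The intercept and the other components do not change.

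The Kullback–Leibler divergence of the uniform law on $[0,w-v]$ from that on $[0,w]$ is $\log\{w/(w-v)\}\le2v$ when $w-v\ge1/2$. The information about $J_l$ is therefore at most $2nt/M\le2c_1\log n$. Since $d\le n^{2/3}$, we have $\log M\ge c\log n$ for large $n$. For small $c_1$, Fano's inequality gives risk at least $dt/4\ge cr^o$.

It remains to compare $r$ with $r^o$. If $d\le n^{1/3}$, then $\ell\asymp\log n$, and
$$\frac r{r^o}\asymp\max\Big\{1,\ \Big(\frac d{(\log n)^{2s/(2s+1)}}\Big)^{s/(2s+2)}\Big\}.$$
If $n^{1/3}<d\le n^{2/3}$, then $r/r^o\ge(\sqrt d/\log n)^{s/(s+1)}\to\infty$. The claim follows from Theorem 3.3. ∎
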